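\documentclass[a4paper,11pt]{amsart}
\usepackage{a4wide,amssymb,hyperref}
\newtheorem{df}{Definition}[section]
\newtheorem{thm}[df]{Theorem}
\newtheorem{lem}[df]{Lemma}
\newtheorem{cor}[df]{Corollary}
\newtheorem{prop}[df]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathsf T}
\newcommand{\Sk}{\mathsf S}
\newcommand{\odd}{\operatorname{odd}}

\begin{document}

\title[Harmonic Enrichment on Spanning Tree Subdomains]{Harmonically Enriched Coarse Spaces on Spanning Tree Subdomains: Contrast Independent Polylogarithmic Bounds in Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study harmonically enriched multiscale coarse spaces for scalar diffusion in a simply connected polygon, discretized by linear elements on a shape regular mesh with $N$ triangles. On a prescribed decomposition, the number of enrichment functions needed depends on the coefficient. We remove this dependence by cutting the subdomains from a random spanning tree weighted by the coefficient. For every positive coefficient, every $n\le N$ and every accuracy $\eps$, we obtain $O(n)$ subdomains with at most $N/n$ triangles each and a coarse space with $O(\log^5(N/\eps))$ functions per interface. With an overlap of $O(\log(N/\eps))$ layers of subdomains, one step of a two level Schwarz method reduces the energy error by the factor $\eps$. The constants depend only on the smallest angle of the mesh. We deduce that, after a precomputation, the Green's matrix between any $n$ vertices of any planar resistor network can be applied with relative accuracy $\eps$ in $n\log^{O(1)}(n/\eps)$ arithmetic operations, whatever the size and the conductances of the network. This last statement is false in three dimensions.
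\end{abstract}

\maketitle

\section{Introduction}

A sufficiently rich coarse space turns a domain decomposition method into a direct solver \cite{GHS}. For high contrast diffusion problems, Gander, Loneland and Rahman \cite{GLR} approach this optimal coarse space, the space of all discrete harmonic functions, by adding interface modes to the multiscale finite element space of \cite{HW}. They obtain condition number bounds which do not involve the contrast, and they suggest that the same enrichment can serve as a discretization. The optimal space itself has one function per interface node and is too large to be used. This raises a question: how many functions per interface are needed to obtain a direct solver up to a prescribed accuracy, if nothing is assumed about the coefficient?

We show that in two dimensions a polylogarithmic number suffices, provided that the subdomains are adapted to the coefficient and overlap by a logarithmic number of subdomain layers.

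Spectral coarse spaces such as those in \cite{GE,GenEO,GLR,HS} guarantee a condition number, but their dimension is known only once the eigenvalues have been computed. A priori bounds exist for eigenvalue problems posed on locally harmonic functions. Nearly exponential decay was proved in \cite{BL}, and for interface functions in \cite{CHW}, and it yields rapidly convergent two level Schwarz methods \cite{SMS}. These rates deteriorate with the contrast, as do the rank bounds for hierarchical matrices in \cite{BH}. The contrast independent bounds in \cite{Beb} use a flux type norm whose equivalence to the usual norms involves the coefficient.

Graph based methods allow arbitrary coefficients. They precondition finite element matrices by resistor networks \cite{BHV}, and solve planar networks in time linear in the size of the network \cite{KM}. If only $n$ vertices are of interest, their Schur complement can be stored exactly with $O(n^2)$ entries. It can also be approximated to accuracy $\eps$ by a network with $O(n/\eps^2)$ edges \cite{BSS}, or by a reweighted minor with $O(n\log n/\eps^2)$ edges \cite{LS}. For the Laplacian, the fast multipole method \cite{GR} has a cost which is nearly linear in $n$ and polylogarithmic in $1/\eps$. We know of no earlier bound of this form for arbitrary points in an arbitrary planar medium.

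An example indicates why the subdomains should move. Let the coefficient consist of long horizontal channels of width $h$, and take square subdomains of side $H$. Each vertical interface is then crossed by a number of channels of order $H/h$. The experiments in \cite{GLR} show that one function per channel is needed, so a fixed fraction of the optimal space must be kept. Subdomains which follow the channels avoid this. For a general coefficient, it is not clear what the channels are or how to follow all of them at once.

The purpose of this paper is to show that a weighted random spanning tree makes this choice correctly. The main result is Theorem~\ref{thm:main}, and its consequence for planar networks is Theorem~\ref{thm:net}. The proof rests on two facts. First, disjoint curves made of few tree branches are strongly coupled through only a few modes (Lemmas~\ref{lem:tree} and~\ref{lem:angle}). Second, the dual tree can be cut so that neighborhoods of subdomains grow only quadratically in a prescribed radius, up to a logarithm (Lemma~\ref{lem:closure}).

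Several ingredients are borrowed. The form of the coarse space comes from \cite{GLR}, and our eigenvalue problem is a variant of those in \cite{BL,CHW,HS}. Multiplying gains over nested layers goes back to \cite{BH,BL}. The identity behind Lemma~\ref{lem:tree} is related to the loop measure weights of mutually avoiding paths in \cite{KL}. Lemma~\ref{lem:closure} combines the duality between flows and metrics of \cite{BLR,KLPT}, the sampling proof of the crossing lemma, and an endpoint count as in \cite{Alon}.

Our results are asymptotic and hold in exact arithmetic. The exponents are not optimized, the subdomains can be very irregular, and we do not analyze the cost of the setup.

\section{Preliminaries}

\subsection{The Model Problem}

Let $\Omega\subset\mathbb R^2$ be bounded by a simple polygon, and let $\mathcal T_h$ be a conforming triangulation with $N\ge2$ triangles. Nodes not on $\partial\Omega$ are called \emph{free}. Let $V$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega$, with nodal basis $\{\varphi_x\}$. For a load $f\in V'$ we seek $u\in V$ such that
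\begin{equation}\label{eq:model}
a(u,v):=\int_\Omega\alpha\nabla u\cdot\nabla v\,dx=f(v)\qquad\forall v\in V.
\end{equation}
The coefficient takes an arbitrary value $\alpha_K>0$ on each triangle $K$. We write $|v|_a^2=a(v,v)$, and similarly for other forms.

Let $G$ be the graph whose edges are the triangle sides not contained in $\partial\Omega$, with all boundary nodes identified to one vertex $o$. It has $M\le3N/2$ edges and, by Euler's formula, at most $N/2$ free nodes. We orient the edges arbitrarily and write $\delta_ev$ for the difference of $v$ along $e$. Apart from symmetry, we use only two properties of $a$.
\begin{itemize}
\item[(H1)] $a(\varphi_x,\varphi_y)=0$ unless $x$ and $y$ are nodes of a common triangle.
\item[(H2)] There are weights $\gamma_e>0$ and a constant $\kappa\ge1$ such that
\[
|v|_b^2\le|v|_a^2\le\kappa|v|_b^2\quad\forall v\in V,\qquad b(u,v):=\sum_e\gamma_e\,\delta_eu\,\delta_ev .
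\]
\end{itemize}
On a triangle $K$, the integral $\int_K|\nabla v|^2$ is equivalent to the sum of the squared differences along the three sides. Hence (H2) holds for \eqref{eq:model} with $\gamma_e=c(\alpha_K+\alpha_{K'})$, where $K$ and $K'$ share $e$, and where $c$ and $\kappa$ depend only on the smallest angle of the mesh.

For a set $A$ of edges, $b_A$ is the part of $b$ coming from $A$. A function $v$ is \emph{harmonic at} a free node $x$ if $a(v,\varphi_x)=0$. The constants hidden in $\preceq$ and $O(\cdot)$ depend only on $\kappa$.

\subsection{A Random Spanning Tree}

We draw a spanning tree $\TT$ of $G$ with probability proportional to $\prod_{e\in\TT}\gamma_e$, and root it at $o$. For $e\in\TT$, let $U_e$ be the component of $\TT-e$ which does not contain $o$. For a set $A$ of edges we define
\[
\Phi_A:=\operatorname{span}\{\delta_e:e\in A\}\subset V',\qquad p(A):=\mathbb P(A\subset\TT),
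\]
and we let $\odd(A)$ be the set of free nodes of odd degree in $A$.

Let $\|\cdot\|_{a'}$ and $\|\cdot\|_{b'}$ be the dual norms on $V'$. The transfer current theorem \cite{BP}, \cite[Section~4.2]{LP} states that $p(A)$ is the Gram determinant of $\{\sqrt{\gamma_e}\,\delta_e\}_{e\in A}$ in the inner product of $\|\cdot\|_{b'}$. If $A$ and $B$ are disjoint and $p(A\cup B)>0$, taking a Schur complement in the Gram matrix gives
\begin{equation}\label{eq:gram}
\frac{p(A\cup B)}{p(A)p(B)}=\prod_k(1-\sigma_k^2).
\end{equation}
Here $\sigma_k$ are the cosines of the principal angles between $\Phi_A$ and $\Phi_B$ in that inner product.

\begin{lem}\label{lem:tree}
With probability at least $1/2$, both of the following estimates hold:
\begin{gather}
|v|_a^2\le15\kappa N^4\,|v|_{b_\TT}^2\qquad\forall v\in V,\label{eq:stretch}\\
\frac{p(A)p(B)}{p(A\cup B)}\le(2N)^{|\odd(A)|+|\odd(B)|}\qquad\text{for all disjoint }A,B\subset\TT.\label{eq:corr}
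\end{gather}
\end{lem}

\begin{proof}
Let $e,e'$ be edges with $\gamma_{e'}>4M^2\gamma_e$. Consider the trees which omit $e'$ and contain $e$ on the path between the ends of $e'$. Exchanging $e$ for $e'$ maps them injectively to spanning trees and multiplies their weight by $\gamma_{e'}/\gamma_e$. Their total probability is therefore less than $1/(4M^2)$. With probability at least $3/4$, no such pair $e,e'$ occurs in $\TT$. In that case the Cauchy--Schwarz inequality along tree paths gives $\gamma_{e'}(\delta_{e'}v)^2\le4M^2N|v|_{b_\TT}^2$ for all $e'\notin\TT$. Since $1+4M^3N\le15N^4$, we obtain \eqref{eq:stretch}.

Let $O$ be a set of free nodes. Every spanning tree contains exactly one set $A$ with $\odd(A)=O$, namely the set $A_O$ of those $e$ for which $|U_e\cap O|$ is odd. Hence
\[
\sum_{A:\,\odd(A)=O}p(A)=1.
\]
Define the random variable $\xi_{O,O'}:=p(A_O)p(A_{O'})/p(A_O\cup A_{O'})$ if $A_O$ and $A_{O'}$ are disjoint, and $\xi_{O,O'}:=0$ otherwise. A pair $(A,B)$ with $\odd(A)=O$ and $\odd(B)=O'$ is the value of $(A_O,A_{O'})$ with probability $p(A\cup B)$. Thus
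\[
\mathbb E\,\xi_{O,O'}\le\sum_{\odd(A)=O}\ \sum_{\odd(B)=O'}p(A)p(B)=1.
\]
If $O$ is empty then so is $A_O$, and \eqref{eq:corr} is trivial. By Markov's inequality, \eqref{eq:corr} thus fails with probability at most
\[
\Big(\sum_{O\ne\emptyset}(2N)^{-|O|}\Big)^2\le(e^{1/4}-1)^2<\tfrac14.\qedhere
\]
\end{proof}

From now on $\TT$ is a fixed tree satisfying \eqref{eq:stretch} and \eqref{eq:corr}. We identify $V'$ with $V$ by means of $a$, and write $P_A$ for the $a$-orthogonal projection onto $\Phi_A$. Operator norms refer to $|\cdot|_a$.

\begin{lem}\label{lem:angle}
Let $A,B\subset\TT$ be disjoint, and let $\theta:=(1-\frac1{2\kappa})^{1/2}$. Then $P_AP_B$ is the sum of an operator of norm at most $\theta$ and an operator of rank at most
\[
k:=(|\odd(A)|+|\odd(B)|)\log_2(2N).
\]
\end{lem}

\begin{proof}
By \eqref{eq:gram} and \eqref{eq:corr}, at most $k$ of the squared cosines exceed $1/2$. So there is a subspace $\Phi'\subset\Phi_B$ of codimension at most $k$ on which $\operatorname{dist}_{b'}(\phi,\Phi_A)^2\ge\frac12\|\phi\|_{b'}^2$. By (H2) we have $\kappa^{-1}\|\cdot\|_{b'}^2\le\|\cdot\|_{a'}^2\le\|\cdot\|_{b'}^2$, and therefore
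\[
\operatorname{dist}_{a'}(\phi,\Phi_A)^2\ge\frac1{2\kappa}\|\phi\|_{a'}^2\qquad\forall\phi\in\Phi'.
\]
If $P'$ is the $a$-orthogonal projection onto $\Phi'$, then $\|P_AP'\|\le\theta$, and $P_B-P'$ has rank at most $k$.
\end{proof}

\subsection{Subdomains}

Let $G^*$ be the dual graph, in which two triangles are adjacent if they share a side. It is planar and has degree at most three. Since $G$ and $G^*$ are dual on the sphere $\overline\Omega/\partial\Omega$, the edges dual to those not in $\TT$ form a spanning tree $\TT^*$ of $G^*$. We root $\TT^*$ arbitrarily, and call the other edges of $G^*$ \emph{hops}.

We will use the following \emph{cutting procedure}. Given weights $w_K\ge0$ on the triangles and $t>0$, pick a lowest vertex of $\TT^*$ whose remaining subtree has weight at least $t$, remove this subtree, and repeat. The picked vertices form a set $X$ with $|X|\le t^{-1}\sum_Kw_K$, and every component of $\TT^*-X$ has weight less than $t$.

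\begin{lem}\label{lem:closure}
Let $Z_0$ be a nonempty set of triangles and $\ell\ge1$ an integer. There is a set $Y\supset Z_0$ with $|Y|\le2|Z_0|$ and the following property. From any triangle outside $Y$, at most $O(\ell^2\log(2|Z_0|))$ elements of $Y$ can be reached by paths in $G^*$ which have at most $\ell$ hops and meet $Y$ only at their last vertex.
\end{lem}

\begin{proof}
Put $s:=2\ell+1$, and call a simple path \emph{short} if it has at most $2\ell$ hops. We first prove the following claim.

\smallskip
\emph{For every set $Z$ of $z$ triangles there is a set $Z'$ with $|Z'|\le z/2$ such that each element of $Z\setminus Z'$ is joined to at most $9216s^2$ other elements of $Z$ by short paths avoiding $Z'$.}
\smallskip

Let $R:=4608s^3$. Consider weights $y_P\ge0$ on the short paths joining two distinct elements of $Z$, subject to
\begin{equation}\label{eq:lp}
\sum_{P\ni K}y_P\le1\quad\text{for each triangle }K,\qquad
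\sum_{P\text{ joins }\pi}y_P\le\frac1R\quad\text{for each pair }\pi\subset Z.
\end{equation}
Choose them to maximize $F:=\sum_Py_P$.

Deleting the hops splits a short path into at most $s$ paths of $\TT^*$. Each of these has a \emph{top}, its vertex closest to the root. If two paths in a rooted tree meet, then one contains the top of the other. Summing over unordered pairs and using \eqref{eq:lp}, we get
\begin{equation}\label{eq:meet}
\sum_{P\cap P'\ne\emptyset}y_Py_{P'}\le\sum_Py_P\sum_{K\text{ top of }P}\ \sum_{P'\ni K}y_{P'}\le sF.
\end{equation}

Keep each element of $Z$ independently with probability $\rho:=(2Rs)^{-1/2}$. Independently, let each pair $\pi$ select at most one of its paths, taking $P$ with probability $Ry_P$. The selected paths with both ends kept are the edges of a simple graph on the kept elements. In expectation this graph has $\rho z$ vertices and $\rho^2RF$ edges. By \eqref{eq:meet}, the expected number of pairs of its edges which have four distinct ends and whose paths meet is at most $\rho^4R^2sF$.

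Delete one edge from each such pair. Drawing the remaining edges along their paths and perturbing slightly, we obtain a drawing in which edges without a common end do not cross. By the Hanani--Tutte theorem \cite{Tutte}, a graph with such a drawing is planar, so it has at most three times as many edges as vertices. Taking expectations gives $\rho^2RF-\rho^4R^2sF\le3\rho z$, that is,
\[
F\le\frac{6z}{\rho R}=\frac z{8s}.
\]

By linear programming duality there are $w_K\ge0$ and $t_\pi\ge0$ with
\[
\sum_Kw_K+\frac1R\sum_\pi t_\pi=F,\qquad
\sum_{K\in P}w_K+t_\pi\ge1\quad\text{for each short path $P$ joining }\pi.
\]
The cutting procedure with threshold $1/(2s)$ gives a set $X$ with $|X|\le2sF\le z/4$. Call $\pi$ \emph{close} if it is joined by a short path avoiding $X$. Such a path has weight less than $1/2$, so $t_\pi>1/2$. There are thus at most $2RF\le1152s^2z$ close pairs, and at most $z/4$ elements of $Z$ belong to more than $9216s^2$ of them. Adding these elements to $X$ gives $Z'$ and proves the claim.

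Now put $Z_{j+1}:=Z_j'$ and $Y:=\bigcup_jZ_j$. Then $|Y|\le2|Z_0|$, and $Y$ is covered by at most $1+\log_2|Z_0|$ sets $Z_j\setminus Z_{j+1}$. Suppose two elements of $Z_j\setminus Z_{j+1}$ are reached from the same triangle as in the statement. Then they are joined by a short path avoiding $Z_{j+1}$. So each of these sets contributes at most $9216s^2+1$ elements.
\end{proof}

We can now define the decomposition. Fix an integer $1\le n\le N$, an accuracy $0<\eps\le1/2$, and a possibly empty set of at most $n$ \emph{marked} free nodes. Put
\begin{equation}\label{eq:L}
L:=\lceil4\kappa\ln(15\kappa N^5/\eps)\rceil .
\end{equation}
Let $Z_0$ consist of one triangle at each marked node, together with the output of the cutting procedure for $w\equiv1$ and $t=N/n$. Let $Y$ be given by Lemma~\ref{lem:closure} with $\ell=L+1$, so that $1\le|Y|\le4n$. We call the triangles in $Y$ \emph{anchors}. The \emph{subdomains} $\Omega_i$ are the components of $\TT^*-Y$, viewed as unions of closed triangles. There are at most $12n$ of them, and each has fewer than $N/n$ triangles.

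For a subdomain $\Omega_i$, let $D_0:=\Omega_i$, and obtain $D_{j+1}$ from $D_j$ by adding all subdomains which share a side with $D_j$. Anchors are never added. The \emph{overlapping subdomain} is $\Omega_i':=D_L$. By Lemma~\ref{lem:closure}, there is an integer
\begin{equation}\label{eq:q}
q\preceq L^2\log(2n)
\end{equation}
such that at most $q$ anchors share a side with any $\Omega_i'$. Let $Q_i$ be the set of their free nodes, so that $|Q_i|\le3q$. Every subdomain shares a side with an anchor, so $\Omega_i'$ contains at most $3q$ subdomains. The relation $\Omega_j\subset\Omega_i'$ is symmetric in $i$ and $j$, so every triangle lies in at most $3q$ overlapping subdomains.

A free node is \emph{interior} to a set of triangles if all triangles at that node belong to the set. We put
\[
V_i:=\operatorname{span}\{\varphi_x:x\text{ interior to }\Omega_i'\}.
\]

The \emph{skeleton} $\Sk$ is the subtree of $\TT$ formed by the edges $e$ for which $U_e$ contains a node of an anchor. The \emph{coarse vertices} are the free nodes of the anchors and the free nodes with at least two children in $\Sk$. For a coarse vertex $x$, the \emph{interface} $\Gamma_x$ is the path from $x$ towards $o$, up to the next coarse vertex or $o$. The interfaces partition the edges of $\Sk$. An interface may have the same subdomain on both sides.

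\begin{lem}\label{lem:skeleton}
\textup{(i)} If an edge is neither in $\Sk$ nor a side of an anchor, then its two triangles belong to the same subdomain.

\textup{(ii)} There are at most $24n$ coarse vertices, and each subdomain contains at most $6q$ of them.
\end{lem}

\begin{proof}
For $e\in\TT$, the boundary of a thin neighborhood of $U_e$ is a closed curve. It passes through exactly the triangles with a node in $U_e$, and it crosses $\TT$ only once, at $e$. Hence
\begin{equation}\label{eq:walk}
\text{the triangles with a node in $U_e$ form a connected subgraph of $\TT^*$.}
\end{equation}
If $e\in\TT\setminus\Sk$, none of these triangles is an anchor, which gives (i). If $e\notin\TT$, then (i) holds because the dual edge is in $\TT^*$.

The anchors have at most $12n$ nodes, and a rooted tree has fewer branching nodes than leaves. This gives the first bound in (ii).

Let $x\notin Q_i$ be a coarse vertex in $\Omega_i$. We turn around $x$, starting in a triangle of $\Omega_i$. By (i), we stay in $D_2\subset\Omega_i'$ until we reach an anchor or a third edge of $\Sk$. An anchor is excluded because $x\notin Q_i$. Since $x$ is a coarse vertex, we therefore find three edges of $\Sk$ at $x$ which are sides of triangles in $\Omega_i'$. At least two of them lead to children of $x$.

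For such an edge $e$, the connected set in \eqref{eq:walk} contains an anchor and a triangle of $\Omega_i'$. It thus contains an anchor sharing a side with $\Omega_i'$, so $U_e$ meets $Q_i$. Consequently $x$ is a branching node of the subtree joining $Q_i$ to $o$. There are at most $|Q_i|$ such nodes, and so $\Omega_i$ contains at most $2|Q_i|\le6q$ coarse vertices.
\end{proof}

By (i), every free node outside $\Sk$ is interior to one subdomain. Also, if an interface $\Gamma$ has inner nodes, then the triangles touching these nodes from one side of $\Gamma$ all belong to one subdomain, which contains $\Gamma$. We choose one side and call this subdomain $\Omega_{i(\Gamma)}$.

\subsection{Eigenvalue Problems on Interfaces}

For a function $v$ on an interface $\Gamma$, let $I_\Gamma v$ minimize $|\cdot|_{b_\Gamma}$ among the functions with the same values at both ends. Put $R_\Gamma v:=v-I_\Gamma v$. This function vanishes at both ends, and by orthogonality
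\begin{equation}\label{eq:R}
|R_\Gamma v|_{b_\Gamma}\le|v|_{b_\Gamma}.
\end{equation}
Let $W_i$ consist of the restrictions to $\Omega_i'$ of the functions in $V$ which are harmonic at all interior nodes of $\Omega_i'$. Let $b_i$ be the part of $b$ coming from the sides of the triangles in $\Omega_i'$. Its kernel in $W_i$ contains only constants, which $R_\Gamma$ maps to zero.

\begin{df}[Interface Eigenvalue Problem]\label{df:eig}
Let $\Gamma$ be an interface with inner nodes, and let $i=i(\Gamma)$. Find $w\in W_i$, modulo the kernel of $b_i$, and $\mu$ such that
\[
b_\Gamma(R_\Gamma w,R_\Gamma v)=\mu\,b_i(w,v)\qquad\forall v\in W_i.
\]
We order the eigenvalues as $\mu_\Gamma^1\ge\mu_\Gamma^2\ge\dots$ and continue the sequence by zeros. For $b_i$-orthonormal eigenfunctions $w^k$, we put $\psi_\Gamma^k:=R_\Gamma w^k$.
\end{df}

Expanding in eigenfunctions shows that for every $w\in W_i$ and every $m\ge0$,
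\begin{equation}\label{eq:approx}
\min_{\psi\in\operatorname{span}\{\psi_\Gamma^k:\,k\le m\}}|R_\Gamma w-\psi|_{b_\Gamma}^2\le\mu_\Gamma^{m+1}|w|_{b_i}^2.
\end{equation}

\section{Construction of the Coarse Space}

\subsection{Discrete Harmonic Functions}

Given values $g$ at the free nodes of $\Sk$, let $\mathcal Hg\in V$ take these values and be harmonic at all other free nodes. It has the least energy among all extensions of $g$. By (H1) and Lemma~\ref{lem:skeleton}(i), it is computed independently in each subdomain.

\subsection{Multiscale and Spectral Basis Functions}

For a coarse vertex $x$, prescribe the value one at $x$ and zero at the other coarse vertices. Extend these values to each interface by $I_\Gamma$, and then to $\Omega$ by $\mathcal H$. This gives the multiscale function $\phi_x$.

For $\mu_\Gamma^k>0$, extend $\psi_\Gamma^k$ by zero to the rest of $\Sk$, and then to $\Omega$ by $\mathcal H$. This gives the spectral function $\chi_\Gamma^k$. With
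\begin{equation}\label{eq:m}
k_0:=6q\big(1+\lceil\log_2(2N)\rceil\big),\qquad m:=Lk_0+3q,
\end{equation}
the coarse space is
\[
V_0:=\operatorname{span}\big(\{\phi_x\}\cup\{\chi_\Gamma^k:k\le m,\ \mu_\Gamma^k>0\}\big).
\]
These functions are linearly independent, and we denote their stiffness matrix by $\mathbf A_0$.

\subsection{The Two Level Method}

For $i\ge0$, let $T_i$ be the $a$-orthogonal projection onto $V_i$. One step of the method consists of the following three stages, which use only $f$ and not the unknown $u$.
\begin{enumerate}
\item Solve the overlapping local problems for $u_i:=T_iu$, $i\ge1$.
\item Put $g:=0$ at the coarse vertices, and $g:=R_\Gamma u_{i(\Gamma)}$ on each interface with inner nodes. Solve the non-overlapping local problems for the function $\tilde u\in V$ with $\tilde u=g$ on $\Sk$ and $a(\tilde u,\varphi_x)=f(\varphi_x)$ at all other free nodes.
\item Apply the coarse correction $\hat u:=\tilde u+T_0(u-\tilde u)$.
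\end{enumerate}
If $V_0$ were the whole range of $\mathcal H$, which is the optimal coarse space of \cite{GLR}, then $\hat u=u$.

\section{Analysis of the Method}

We first bound the eigenvalues independently of the coefficient, and then assemble the errors on the interfaces.

\begin{lem}[Eigenvalue Decay]\label{lem:decay}
Every interface with inner nodes satisfies
\[
\mu_\Gamma^{m+1}\le15\kappa N^4\theta^{2L}.
\]
\end{lem}

\begin{proof}
Let $i=i(\Gamma)$, and let $D_0\subset\dots\subset D_L$ be the sets defining $\Omega_i'$.

\emph{Step 1: nested curves in the tree.}
For $0\le j\le L$, let $A_j$ be the set of edges which separate a triangle of $D_j$ from a triangle that is neither in $D_j$ nor an anchor. These edges separate different subdomains, so $A_j\subset\TT$. For $j<L$, both triangles at an edge of $A_j$ lie in $D_{j+1}$, so $A_j\cap A_{j+1}=\emptyset$.

At every free node, an even number of edges separate $D_j$ from its complement. Those not in $A_j$ are sides of anchors adjacent to $\Omega_i'$. Hence
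\begin{equation}\label{eq:odd}
\odd(A_j)\subset Q_i.
\end{equation}
Every component of the forest $A_j$ has a free leaf, and therefore contains a node of $Q_i$.

Let $S_j$ consist of $Q_i$ and the free nodes of $A_j$. It contains every free node of $D_j$ which is not interior to $D_j$, and it contains no interior node of $D_j$. Let $P_j$ be the $a$-orthogonal projection onto the span of the point evaluations at $S_j$. Thus $P_jv$ agrees with $v$ on $S_j$ and is harmonic at all other free nodes.

\emph{Step 2: each layer gives a fixed gain.}
By Step 1, the range of $P_j$ is spanned by $\Phi_{A_j}$ and the evaluations at $Q_i$. So $P_j-P_{A_j}$ has rank at most $3q$. By Lemma~\ref{lem:angle} and \eqref{eq:odd}, each $P_jP_{j+1}$ with $j<L$ is the sum of an operator of norm at most $\theta$ and an operator of rank at most $k_0$. Multiplying these $L$ operators, we obtain
\begin{equation}\label{eq:prod}
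\Pi:=P_0P_1\cdots P_L=\Pi'+\Pi'',\qquad\|\Pi'\|\le\theta^L,\qquad\operatorname{rank}\Pi''\le Lk_0.
\end{equation}

\emph{Step 3: harmonic functions are reproduced.}
Suppose that $v\in V$ is harmonic at the interior nodes of $D_j$. Then $P_jv-v$ is harmonic at these nodes and vanishes at the other nodes of $D_j$. By (H1) and positive definiteness, $P_jv=v$ on $D_j$. In particular, $P_jv$ is harmonic at the interior nodes of $D_{j-1}$. Applying this for $j=L,\dots,0$ gives
\begin{equation}\label{eq:repro}
\Pi v=v\ \text{ on }\Omega_i\qquad\text{whenever }v|_{\Omega_i'}\in W_i.
\end{equation}

\emph{Step 4: extension along the tree.}
For $w\in W_i$, define $Ew\in V$ by its differences along $\TT$. We put $\delta_eEw:=\delta_ew$ if $e\in\TT$ is a side of a triangle in $\Omega_i'$, and $\delta_eEw:=0$ for all other $e\in\TT$. By \eqref{eq:stretch},
\[
|Ew|_a^2\le15\kappa N^4|w|_{b_i}^2.
\]
Let $W'\subset W_i$ be the subspace on which $Ew=w$ at the nodes of $Q_i\cap\Omega_i'$ and $\Pi''Ew=0$. Its codimension is at most $3q+Lk_0=m$.

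Let $w\in W'$. The function $Ew-w$ has zero difference along every edge of $\TT$ in $\Omega_i'$. It vanishes on $A_L$, because every component of $A_L$ meets $Q_i$. So it vanishes at all nodes of $\Omega_i'$ which are not interior. From an interior node, the tree path towards $o$ stays in $\Omega_i'$ until it reaches such a node. Hence $Ew=w$ on all of $\Omega_i'$.

By \eqref{eq:repro} we now have $w=\Pi Ew=\Pi'Ew$ on $\Gamma$. Using \eqref{eq:R}, (H2) and \eqref{eq:prod},
\[
|R_\Gamma w|_{b_\Gamma}^2\le|\Pi'Ew|_a^2\le15\kappa N^4\theta^{2L}|w|_{b_i}^2\qquad\forall w\in W'.
\]
The min-max principle completes the proof.
\end{proof}

\begin{thm}\label{thm:main}
Let $a$ satisfy \textup{(H1)} and \textup{(H2)}, as it does in \eqref{eq:model} for every positive coefficient. Let $1\le n\le N$ and $0<\eps\le1/2$, and let $\TT$ be a tree as in Lemma~\ref{lem:tree}. Then the construction above has the following properties, with constants depending only on $\kappa$.
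\begin{itemize}
\item[(i)] The mesh is partitioned into at most $4n$ anchors and at most $12n$ subdomains with fewer than $N/n$ triangles each. Each overlapping subdomain consists of $O(\log^3(N/\eps))$ subdomains, and each triangle lies in $O(\log^3(N/\eps))$ overlapping subdomains.
\item[(ii)] The space $V_0$ has at most $24n$ multiscale functions, and $O(\log^5(N/\eps))$ spectral functions on each of at most $24n$ interfaces. The matrix $\mathbf A_0$ has $O(n\log^{13}(N/\eps))$ nonzero entries. In a suitable ordering, its Cholesky factor has $O(n\log^{17}(N/\eps))$ nonzero entries.
\item[(iii)] For every load $f$, one step of the two level method gives
\[
|u-\hat u|_a\le\eps\,|u|_a.
\]
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{eq:L}, \eqref{eq:q} and \eqref{eq:m}, we have $q\preceq\log^3(N/\eps)$ and $m\preceq\log^5(N/\eps)$. Together with the counts in Section~2, this gives (i) and the first statement of (ii).

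Group $\phi_x$ with the spectral functions of $\Gamma_x$. Each group has at most $m+1$ members, and they vanish on every subdomain or anchor which does not contain $x$. By (H1), two groups are coupled only if their coarse vertices lie in a common subdomain or anchor.

The incidence graph between coarse vertices on one side, and subdomains and anchors on the other, is planar. Indeed, it is obtained from $\TT^*$ by joining each triangle to its coarse vertices, contracting the subdomains, and deleting edges. So there are $O(n)$ incidences, and Lemma~\ref{lem:skeleton}(ii) gives $O(nqm^2)$ nonzero entries in $\mathbf A_0$.

A \emph{finite element graph} is a plane graph with all diagonals of its faces added. If it has $\nu$ vertices and at most $k$ vertices per face, then it has an elimination ordering with fill $O(k^2\nu\log\nu)$, see \cite{LRT}. In the incidence graph, replace each subdomain and anchor by a cycle through its coarse vertices, and triangulate the other faces. This places the coupling graph of the groups inside a finite element graph with $\nu\le24n$ and $k\le6q$. The Cholesky factor thus has $O(m^2q^2n\log(2n))$ nonzero entries, which proves (ii).

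For (iii), let $\Gamma$ be an interface with inner nodes and let $i=i(\Gamma)$. The function $u-u_i$ is $a$-orthogonal to $V_i$, so its restriction lies in $W_i$, and $|u-u_i|_{b_i}\le|u-u_i|_a\le|u|_a$. By \eqref{eq:approx} and Lemma~\ref{lem:decay},
\[
R_\Gamma(u-u_i)=\psi_\Gamma+r_\Gamma,\qquad
\psi_\Gamma\in\operatorname{span}\{\psi_\Gamma^k:k\le m\},\qquad
|r_\Gamma|_{b_\Gamma}^2\le15\kappa N^4\theta^{2L}|u|_a^2.
\]
Here $r_\Gamma$ vanishes at both ends of $\Gamma$. On interfaces without inner nodes we put $\psi_\Gamma=r_\Gamma=0$.

Define $z\in V$ by $\delta_ez:=\delta_er_\Gamma$ for $e\in\Gamma$, and $\delta_ez:=0$ for $e\in\TT\setminus\Sk$. Induction from the root shows that $z=0$ at every coarse vertex and $z=r_\Gamma$ on every interface. There are at most $N$ interfaces, so \eqref{eq:stretch} gives
\[
|z|_a^2\le15\kappa N^4\sum_\Gamma|r_\Gamma|_{b_\Gamma}^2\le\big(15\kappa N^5\theta^L\big)^2|u|_a^2\le\eps^2|u|_a^2.
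\]
In the last step we used $\theta\le e^{-1/(4\kappa)}$ and \eqref{eq:L}.

The function $u-\tilde u$ is harmonic outside $\Sk$, and on each interface it equals
\[
u-g=I_\Gamma u+\psi_\Gamma+r_\Gamma.
\]
Therefore $u-\tilde u-\mathcal Hz\in V_0$. Since $T_0$ is the orthogonal projection onto $V_0$,
\[
|u-\hat u|_a\le|\mathcal Hz|_a\le|z|_a\le\eps|u|_a.\qedhere
\]
\end{proof}

\section{Point Sources and Planar Networks}

If the load is concentrated at the marked nodes, as for wells or electrodes, then no local solves are needed and $V_0$ is itself an accurate discretization. Let there be $n$ marked nodes, and let $\mathbf G$ be the corresponding $n\times n$ block of the inverse of the stiffness matrix. This is the \emph{Green's matrix}, and $\mathbf G^{-1}$ is the Schur complement on the marked nodes. Matrix inequalities refer to quadratic forms.

\begin{cor}\label{cor:green}
Under the assumptions of Theorem~\ref{thm:main}, let $f$ be a linear combination of evaluations at the marked nodes. Then $|u-T_0u|_a\le\eps|u|_a$. The block $\mathbf G_0$ of $\mathbf A_0^{-1}$ belonging to the multiscale functions of the marked nodes satisfies
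\[
(1-\eps^2)\mathbf G\le\mathbf G_0\le\mathbf G.
\]
After a precomputation, $\mathbf G_0$ and $\mathbf G_0^{-1}$ can be applied in $O(n\log^{17}(N/\eps))$ operations.
\end{cor}

\begin{proof}
Marked nodes belong to anchors. They are therefore coarse vertices and are not interior to any $\Omega_i'$. Hence all $u_i$ and $\tilde u$ vanish, and $\hat u=T_0u$.

At a marked node $x$, we have $\phi_x(x)=1$ and all other coarse basis functions vanish. If $\mathbf f$ is the vector of source strengths, then
\[
\mathbf f^T(\mathbf G-\mathbf G_0)\mathbf f=|u-T_0u|_a^2\le\eps^2|u|_a^2=\eps^2\,\mathbf f^T\mathbf G\mathbf f .
\]
We apply $\mathbf G_0$ with the Cholesky factor of $\mathbf A_0$. Its inverse is a Schur complement of $\mathbf A_0$. We apply it with sparse products and the Cholesky factor of the complementary principal submatrix, which has no more fill in the induced ordering.
\end{proof}

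For resistor networks, the dependence on $N$ can be removed. A \emph{network} is a connected graph with positive conductances and one grounded vertex $o$. Its stiffness matrix is the weighted graph Laplacian without the row and column of $o$.

\begin{thm}\label{thm:net}
Let $\mathbf G$ be the Green's matrix between $n$ arbitrary vertices, other than $o$, of a planar network, and let $0<\eps\le1/2$. There is a symmetric positive definite matrix with $O(n\log^{13}(n/\eps))$ nonzero entries, whose inverse has a principal block $\widetilde{\mathbf G}$ with
\[
(1-\eps)\mathbf G\le\widetilde{\mathbf G}\le(1+\eps)\mathbf G.
\]
After a precomputation, $\widetilde{\mathbf G}$ and $\widetilde{\mathbf G}^{-1}$ can be applied in $O(n\log^{17}(n/\eps))$ operations. The constants are absolute.
\end{thm}

\begin{proof}
We use the following theorem of Li and Schild \cite{LS}. Given a weighted graph, a $d$-dimensional space of loads with sum zero, and $0<\eta<1$, there is a reweighted minor with $O(\eta^{-2}d\log(2d))$ edges which preserves the energy of each of these loads up to a factor $1\pm\eta$. Loads are added when vertices are contracted.

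Apply it with $\eta=\eps/4$ to the loads supported on $o$ and the $n$ given vertices. We obtain a planar network with $O((n/\eps)^2)$ edges, whose Green's matrix lies within a factor $1\pm\eps/4$ of $\mathbf G$. This matrix is positive definite, so the $n+1$ vertices remain distinct.

Delete loops and merge parallel edges. Add two vertices which form a triangular face with $o$. Complete the graph to a maximal planar graph with this outer face, and draw it with straight edges. Ground the three outer vertices, and give the added edges conductances so small that the energy changes by a factor of at most $1+\eps/4$.

We now have a triangulation with $N\preceq(n/\eps)^2$, on which the network energy satisfies (H1) and (H2) with $a=b$ and $\kappa=1$. Corollary~\ref{cor:green} with accuracy $\eps/4$ gives the result.
\end{proof}

The matrix in Theorem~\ref{thm:net} is a Galerkin matrix. We do not claim that it is the Laplacian of a network.

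\section{A Counterexample in Three Dimensions}

In three dimensions, two families of channels can pass each other without meeting, and Theorem~\ref{thm:net} fails. A \emph{linear program with $s$ steps} here means a straight-line computation in which each step forms a real linear combination of two inputs or earlier results. The coefficients may be precomputed in any way. The algorithms of Section~5 are of this type.

\begin{prop}
There is a constant $c>0$ such that, for every sufficiently large even $r$, the following holds. There are conductances on the $r\times r\times r$ grid, a grounded vertex, and $n=r^2-1$ further vertices, such that every linear program which applies a symmetric matrix $\widetilde{\mathbf S}$ with
\[
\Big(1-\frac1{16r}\Big)\mathbf G^{-1}\le\widetilde{\mathbf S}\le\Big(1+\frac1{16r}\Big)\mathbf G^{-1}
\]
has at least $c\,n^{3/2}/\log n$ steps.
\end{prop}

\begin{proof}
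Call the grid lines in the first coordinate direction in odd layers, and in the second direction in even layers, \emph{wires}. Each vertex lies on exactly one of the $r^2$ wires. Choose one vertex on each wire and ground one of the chosen vertices.

Give the edges along wires conductance $\eta$. Give each edge between layers $2l-1$ and $2l$ conductance $1$ or $2$, and all remaining edges conductance $1/\eta$. As $\eta\to\infty$, the matrix $\mathbf S:=\mathbf G^{-1}$ tends to the stiffness matrix of the network in which the wires are contracted. In that network, $J:=r^3/2-r$ edges join distinct pairs of ungrounded wires, and we may choose their conductances freely in $\{1,2\}$.

Fix $\eta$ so large that, for all choices, the entries of $\mathbf S$ are within $1/8$ of their limits. Then $\mathbf S_{xx}\le4r$, and so
\[
|\widetilde{\mathbf S}_{xy}-\mathbf S_{xy}|\le\frac{(\mathbf S_{xx}\mathbf S_{yy})^{1/2}}{16r}\le\frac14 .
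\]
The signs of the $J$ corresponding numbers $\widetilde{\mathbf S}_{xy}+3/2$ thus determine the conductances.

Suppose that $s$ steps suffice for all $2^J$ choices. We may assume that $n\le s\le J/2$. There are at most $(2s)^{3s}$ ways to choose the operands and the outputs. For each of them, the entries of $\widetilde{\mathbf S}$ are polynomials of degree at most $s$ in $2s$ coefficients. By Warren's theorem \cite{Warren}, $J$ real polynomials of degree at most $d$ in $k\le J$ variables have at most $(4edJ/k)^k$ strict sign patterns. Hence $2^J\le(2s)^{3s}(2eJ)^{2s}\le(2eJ)^{5s}$, which gives the bound.
\end{proof}

\section{Conclusion}

For scalar diffusion on shape regular planar meshes, the optimal coarse space can be replaced, up to an error $\eps$, by a local space with a polylogarithmic number of functions per interface. No assumption on the positive coefficient is needed. The price is that the subdomains are cut from a spanning tree which depends on the coefficient, and overlap by logarithmically many layers of subdomains. For point sources the coarse space alone is accurate. This gives a nearly linear representation of the Green's matrix of every planar network, with polylogarithmic dependence on the accuracy, which is impossible in three dimensions.

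Our exponents and constants are too large for direct use in computations. It remains open how far they can be reduced, and whether the subdomains and the coarse space can be constructed in nearly linear time.

\begin{thebibliography}{99}
\bibitem{Alon} N.~Alon. Piercing $d$-intervals. \emph{Discrete Comput. Geom.} 19 (1998).
\bibitem{BL} I.~Babu\v{s}ka and R.~Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. \emph{Multiscale Model. Simul.} 9 (2011).
\bibitem{BSS} J.~Batson, D.~A. Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41 (2012).
\bibitem{Beb} M.~Bebendorf. Low-rank approximation of elliptic boundary value problems with high-contrast coefficients. arXiv:1410.3717.
\bibitem{BH} M.~Bebendorf and W.~Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numer. Math.} 95 (2003).
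\bibitem{BLR} P.~Biswal, J.~R. Lee and S.~Rao. Eigenvalue bounds, spectral partitioning, and metrical deformations via flows. \emph{J. ACM} 57 (2010).
\bibitem{BHV} E.~G. Boman, B.~Hendrickson and S.~Vavasis. Solving elliptic finite element systems in near-linear time with support preconditioners. \emph{SIAM J. Numer. Anal.} 46 (2008).
\bibitem{BP} R.~Burton and R.~Pemantle. Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances. \emph{Ann. Probab.} 21 (1993).
\bibitem{CHW} Y.~Chen, T.~Y. Hou and Y.~Wang. Exponential convergence for multiscale linear elliptic PDEs via adaptive edge basis functions. \emph{Multiscale Model. Simul.} 19 (2021).
\bibitem{GE} J.~Galvis and Y.~Efendiev. Domain decomposition preconditioners for multiscale flows in high-contrast media. \emph{Multiscale Model. Simul.} 8 (2010).
\bibitem{GHS} M.~J. Gander, L.~Halpern and K.~Santugini Repiquet. A new coarse grid correction for RAS/AS. In \emph{Domain Decomposition Methods in Science and Engineering XXI}, Springer, 2014.
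\bibitem{GLR} M.~J. Gander, A.~Loneland and T.~Rahman. Analysis of a new harmonically enriched multiscale coarse space for domain decomposition methods. arXiv:1512.05285.
\bibitem{GR} L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.} 73 (1987).
\bibitem{HS} A.~Heinlein and K.~Smetana. A fully algebraic and robust two-level Schwarz method based on optimal local approximation spaces. arXiv:2207.05559.
\bibitem{HW} T.~Y. Hou and X.-H. Wu. A multiscale finite element method for elliptic problems in composite materials and porous media. \emph{J. Comput. Phys.} 134 (1997).
\bibitem{KLPT} J.~A. Kelner, J.~R. Lee, G.~N. Price and S.-H. Teng. Metric uniformization and spectral bounds for graphs. \emph{Geom. Funct. Anal.} 21 (2011).
\bibitem{KM} I.~Koutis and G.~L. Miller. A linear work, $O(n^{1/6})$ time, parallel algorithm for solving planar Laplacians. In \emph{Proc. SODA}, 2007.
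\bibitem{KL} M.~J. Kozdron and G.~F. Lawler. The configurational measure on mutually avoiding SLE paths. \emph{Fields Inst. Commun.} 50 (2007).
\bibitem{LS} H.~Li and A.~Schild. Spectral subspace sparsification. In \emph{Proc. FOCS}, 2018.
\bibitem{LRT} R.~J. Lipton, D.~J. Rose and R.~E. Tarjan. Generalized nested dissection. \emph{SIAM J. Numer. Anal.} 16 (1979).
\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{GenEO} N.~Spillane, V.~Dolean, P.~Hauret, F.~Nataf, C.~Pechstein and R.~Scheichl. Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. \emph{Numer. Math.} 126 (2014).
\bibitem{SMS} A.~Strehlow, C.~Ma and R.~Scheichl. Fast-convergent two-level restricted additive Schwarz methods based on optimal local approximation spaces. Preprint, 2024.
\bibitem{Tutte} W.~T. Tutte. Toward a theory of crossing numbers. \emph{J. Combin. Theory} 8 (1970).
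\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133 (1968).
\end{thebibliography}

\end{document}
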